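\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\def\R{\mathbb{R}} \def\Z{\mathbb{Z}} \def\X{\mathbb{X}} \def\B{\mathbb{B}}
\def\ox{\bar x} \def\ov{\bar v} \def\ve{\varepsilon} \def\ph{\varphi}
\def\la{\langle} \def\ra{\rangle} \def\tto{\rightrightarrows}
\def\I{\mathcal{I}} \def\Xb{\X_{\rm bv}} \def\Xp{\X_{\rm pc}}
\DeclareMathOperator{\dist}{dist} \DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\co}{co} \DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\med}{med}
\begin{document}

\begin{center}
{\bf\Large Nonconvex Differential Inclusions in Incomplete Spaces:\\
The Maximum Principle Holds for Velocities of\\
Bounded Variation and Fails for Piecewise Smooth Arcs}
\end{center}
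\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We ask whether the modern necessary optimality conditions for nonconvex Lipschitzian differential inclusions remain valid when the competing arcs are taken from an incomplete space. For the classical space of piecewise smooth arcs the answer is negative. We construct a locally controllable inclusion whose piecewise smooth trajectories reach only a set of measure zero, and a global minimizer over these arcs that violates the maximum principle whatever adjoint system is used. On the other hand, for convex endpoint constraints we prove the extended Euler--Lagrange, Weierstrass, and transversality conditions, with no constraint qualification, in every space that contains the arcs with velocity of bounded variation. This follows from a theorem on exact controllability by such arcs. Its proof combines Brouwer's theorem with a construction of continuous families of approximate trajectories in which the variation of the velocity is controlled by the covering dimension of the parameter set.\\[1ex]
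{\bf Key Words.} Differential inclusions, optimal control, incomplete spaces, Euler--Lagrange inclusion, controllability, bounded variation\\[1ex]
{\bf Mathematics Subject Classification (2020)} 49K21, 34A60, 49J53, 93B03\par}

\section{Introduction}

The classical calculus of variations compares smooth or piecewise smooth curves. The theory of optimal control for differential inclusions $\dot x\in F(t,x)$ compares all absolutely continuous ones. Its central result for nonconvex Lipschitzian $F$ consists of the partially convexified Euler--Lagrange inclusion of Mordukhovich \cite{m95} together with the Weierstrass and transversality conditions; see Ioffe \cite{i}, Vinter and Zheng \cite{vz}, and the monographs \cite{c,v}. The proofs rely on variational principles and limiting procedures in a {\em complete} space of arcs.

Mohammadi and Mordukhovich \cite{mm} asked what survives in {\em incomplete} spaces lying between ${\cal C}^\infty$ and $AC$. They obtained necessary conditions for smooth Bolza problems with convex constraints $\dot x+g(t,x)\in\Omega_1$ and $(x(0),x(T))\in\Omega_2$ under a metric subregularity assumption. They proposed to extend the theory to nonsmooth and nonconvex problems and to differential inclusions.

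We show that for general Lipschitzian inclusions the possibility of such an extension depends on the space.
\begin{itemize}
\item All three conditions {\em hold}, with no constraint qualification, in every space containing the arcs whose velocity has {\em bounded variation}. The velocity sets may be nonconvex and unbounded. The endpoint set is convex, as in \cite{mm}.
\item They {\em fail} in the space of {\em piecewise smooth} arcs, although this space admits any finite number of corners and hence needle variations. In our example the piecewise smooth trajectories reach a null set, while trajectories with velocity of bounded variation reach a ball.
\end{itemize}

Regular solutions of nonconvex inclusions are known to exist for the {\em Cauchy} problem. Filippov \cite{f} constructed ${\cal C}^1$ solutions for Lipschitzian $F$, and Bressan and Wang \cite{bw} did so for continuous $F$ with totally disconnected values. The difficulty here is to meet a condition at the other endpoint exactly. The principle that normality permits this within a restricted class of controls goes back to Warga \cite{w}; see \cite{pr,fm} for recent versions, and \cite{cgpt} for controls of bounded variation in smooth systems. These results concern systems $\dot x=f(t,x,u)$, where a fixed control generates a continuous flow. A nonconvex Lipschitzian multifunction may have no continuous selection, and our example shows that the principle can then be false. To our knowledge, neither of the two results above was previously known.

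The positive result has two ingredients. The first refines the time-sharing construction of Antosiewicz and Cellina \cite{ac} so that the variation of the velocity stays bounded as the error tends to zero. The second turns normality with respect to the partially convexified Euler--Lagrange inclusion into a boundary inequality for a finite-dimensional shooting map. Thus we obtain controllability by an argument of topological type in the classification of Sussmann \cite{s}, whereas this adjoint inclusion is usually reached by arguments of limiting type. Time discretization and quadratic penalization of velocities, which we use along the way, are familiar from \cite{m95,vz}.

Section~\ref{prel} collects the standard tools, and Section~\ref{main} states the problem and the main theorems. The two ingredients are developed in Sections~\ref{fam} and~\ref{dual} and combined in Section~\ref{der}. Section~\ref{counter} presents the counterexample, and Section~\ref{concl} lists some remaining questions.

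\section{Notation and Preliminaries}\label{prel}

We write $|\cdot|$ for the Euclidean norm, $\B$ for the closed unit ball, and $a^+:=\max\{a,0\}$. A vector $\zeta$ is a {\em regular normal} to a closed set $\Gamma$ at $z\in\Gamma$ if $\la\zeta,z'-z\ra\le o(|z'-z|)$ for $z'\in\Gamma$. The {\em limiting normal cone} $N_\Gamma(z)$ consists of the limits of regular normals at points tending to $z$. The mapping $N_\Gamma$ has closed graph, and for convex sets it is the normal cone of convex analysis. The corresponding limiting subdifferential is denoted by $\partial\ph$; see \cite{rw}.

We use three elementary facts.
\begin{itemize}
\item[{\bf(A)}] Every open cover of a compact set $Z\subset\R^d$ has a finite open refinement of {\em multiplicity} at most $d+1$, i.e., with no point lying in more than $d+1$ members \cite{hw}.
\item[{\bf(B)}] Let $P$ be a compact convex neighborhood of the origin in $\R^d$. If $D\colon P\to\R^d$ is continuous and $\la p,D(p)\ra>0$ on the boundary $\partial P$, then $D$ has a zero. Indeed, the linear homotopy to the identity does not vanish on $\partial P$.
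\item[{\bf(C)}] If $g$ is Lipschitzian on $\ve\B$ and $-\nabla g\in Q$ a.e., then $g(\xi)\ge g(0)-\sup_{q\in Q}\la q,\xi\ra$ on $\ve\B$. This follows by mollification.
\end{itemize}

The space $AC=AC([0,T];\R^n)$ and its subspaces carry the norm
$$\|x\|_{ac}:=|x(0)|+\int_0^T|\dot x(t)|\,dt.$$
Let $\Xb$ be the space of arcs whose derivative agrees a.e.\ with a function of bounded variation. Let $\Xp$ be the space of arcs that are of class ${\cal C}^1$ on each closed piece of some finite partition of $[0,T]$. Both spaces contain ${\cal C}^\infty$ and are incomplete.

\section{Optimal Control in Incomplete Spaces}\label{main}

Given a space $\X$ with ${\cal C}^\infty\subset\X\subset AC$, consider the problem
\begin{equation}\label{P}
\begin{array}{ll}
\mbox{minimize}&\ph\big(x(0),x(T)\big)\ \mbox{ over }\ x\in\X\\[.5ex]
\mbox{subject to}&\dot x(t)\in F\big(t,x(t)\big)\ \mbox{ a.e.},\quad\big(x(0),x(T)\big)\in\Omega
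\end{array}
\end{equation}
under the following assumptions.\\[1ex]
{\bf(H1)} The mapping $F\colon[0,T]\times\R^n\tto\R^n$ has nonempty closed values, and for some $L\ge1$
$$F(t,x)\subset F(t',x')+L\big(|t-t'|+|x-x'|\big)\B\quad\mbox{for all }\ t,t',x,x'.$$
{\bf(H2)} The function $\ph$ is locally Lipschitzian, and $\Omega\subset\R^{2n}$ is closed and convex.\\[1ex]
It suffices to have (H1) for $x,x'$ in a ball containing the reference arc in its interior, since $F$ can be composed with the projection onto that ball.

A {\em trajectory} is a solution $x\in AC$ of the inclusion. It is {\em feasible} if it also satisfies the endpoint constraint. Local minimizers are understood in the norm $\|\cdot\|_{ac}$; they are called $\X$-strong in \cite{mm}. Put $\Gamma(t):=\gph F(t,\cdot)$ and recall that (H1) implies
\begin{equation}\label{qp}
|q|\le L|p|\quad\mbox{whenever }\ (q,p)\in N_{\Gamma(t)}(x,v).
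\end{equation}

The optimality conditions for a feasible trajectory $\ox$ involve a number $\lambda\ge0$ and an arc $p\in AC$. They are the {\sc extended Euler--Lagrange inclusion}
\begin{equation}\label{EL}
\dot p(t)\in\co\big\{q\;\big|\;(q,p(t))\in N_{\Gamma(t)}\big(\ox(t),\dot\ox(t)\big)\big\}\quad\mbox{a.e.},
\end{equation}
the {\sc Weierstrass--Pontryagin condition}
\begin{equation}\label{W}
\la p(t),\dot\ox(t)\ra=\max\big\{\la p(t),v\ra\;\big|\;v\in F(t,\ox(t))\big\}\quad\mbox{a.e.},
\end{equation}
and the {\sc transversality inclusion}
\begin{equation}\label{T}
\big(p(0),-p(T)\big)\in\lambda\partial\ph\big(\ox(0),\ox(T)\big)+N_\Omega\big(\ox(0),\ox(T)\big).
\end{equation}
We call $\ox$ {\em normal} if $p\equiv0$ is the only solution of \eqref{EL}--\eqref{T} with $\lambda=0$. The following known result is a special case of \cite[Theorem~7.4.1]{v}; see also \cite{i}.

\begin{Theorem}[\bf the complete space]\label{known}
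Under {\rm(H1)} and {\rm(H2)}, every local minimizer of \eqref{P} with $\X=AC$ satisfies \eqref{EL}--\eqref{T} for some $(\lambda,p)\ne0$.
\end{Theorem}

Here are the main results of the paper.

\begin{Theorem}[\bf necessary conditions in incomplete spaces]\label{nec}
Assume {\rm(H1)} and {\rm(H2)}, and let $\Xb\subset\X\subset AC$. Then every local minimizer of \eqref{P} satisfies \eqref{EL}--\eqref{T} for some $(\lambda,p)\ne0$.
\end{Theorem}

\begin{Theorem}[\bf controllability with velocities of bounded variation]\label{ctrl}
Assume {\rm(H1)} and {\rm(H2)}, and let $\ox\in AC$ be a normal feasible trajectory. For every $\delta>0$ there is $r>0$ such that each $\zeta\in r\B$ admits a trajectory $x\in\Xb$ with
$$\|x-\ox\|_{ac}\le\delta\quad\mbox{and}\quad\big(x(0),x(T)-\zeta\big)\in\Omega.$$
\end{Theorem}

Taking $\zeta=0$ shows that there is no Lavrentiev gap between $\Xb$ and $AC$ if some minimizer over $AC$ is normal. Both theorems become false when $\Xb$ is replaced by $\Xp$.

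\begin{Theorem}[\bf failure for piecewise smooth arcs]\label{fail}
Let $T=1$, $n=9$, and $0<\delta<1/3$. There is a compact-valued $F$, Lipschitzian in $(t,x)$ with constant $\delta$, whose values lie within Hausdorff distance $\delta$ of $\{0,\pm e_1,\ldots,\pm e_9\}$, such that $\ox\equiv0$ is a trajectory and the following hold.

{\bf(i)} The endpoints $x(1)$ of the trajectories $x\in\Xp$ with $x(0)=0$ lie in $R\times\R^3$, where $R\subset\R^6$ has Hausdorff dimension zero. The endpoints of the trajectories $x\in\Xb$ with $x(0)=0$ cover a neighborhood of the origin.

{\bf(ii)} There is a unit vector $a$ such that, for $\ph(x_0,x_1):=\la a,x_1\ra$ and $\Omega:=\{0\}\times\R a$, the arc $\ox$ is a global minimizer of \eqref{P} whenever ${\cal C}^\infty\subset\X\subset\Xp$, but no pair $(\lambda,p)\ne0$ satisfies \eqref{W} and \eqref{T}.
\end{Theorem}

Assertion (ii) does not involve \eqref{EL}. Hence no other choice of the adjoint inclusion, Hamiltonian or fully convexified, can restore the maximum principle in $\Xp$.

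\begin{Remark}[\bf Bolza problems]{\rm A running cost $\vartheta(t,x,v)$ that is Lipschitzian in all variables is included by adding one state and using the velocity sets $\{(v,\vartheta(t,x,v))\mid v\in F(t,x)\}$, which again satisfy (H1). The constraint of \cite{mm} corresponds to $F=\Omega_1-g$, where now $\Omega_1$ may be any nonempty closed set and $g$ any Lipschitzian mapping. The theorem of \cite{mm} is not a special case of ours, since under its constraint qualification it allows smaller spaces and measurable dependence on time.}
\end{Remark}

\section{Continuous Families with Bounded Variation}\label{fam}

Since $F$ may have no continuous selection, a family of approximate trajectories that depends continuously on a parameter must in general switch between distant velocities. Doing this afresh at every step of an Euler scheme makes the variation blow up. We arrange the switches in a fixed order, so that no arc ever switches back.

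\begin{Theorem}[\bf families of approximate trajectories]\label{family}
Assume {\rm(H1)}. Let $Z\subset\R^d$ be compact, let $I=[s_0,s_0+h]\subset[0,T]$, and let $a\colon Z\to\R^n$ be continuous. Let $w\colon Z\to M\B$ be any mapping with $w(z)\in F(s_0,a(z))$. Put $c:=L(M+3)$ and suppose that $ch\le1$. Then for every $\eta>0$ there are piecewise linear arcs $y_z$ on $I$, depending continuously on $z\in Z$ in the uniform norm, such that $y_z(s_0)=a(z)$ and:

{\bf(i)} $\dist\big(\dot y_z(t);F(t,y_z(t))\big)\le\eta$ for a.e.\ $t\in I$.

{\bf(ii)} For a.e.\ $t\in I$ there is $z'\in Z$ with $|z'-z|\le\eta$ and $|\dot y_z(t)-w(z')|\le ch$.

{\bf(iii)} The total variation of $\dot y_z$ is at most $2(d+1)(M+1)$.
\end{Theorem}

\begin{proof} Choose $\tau=h/m$ with $c\tau\le\eta$, and put $s_k:=s_0+k\tau$. For $k=0,\ldots,m-1$ we construct a finite cover of $Z$ by nonempty relatively open sets $U^k_\alpha$. Its index set is linearly ordered, its multiplicity is at most $d+1$, and the mapping $z\mapsto y_z(s_k)$ has oscillation at most $\tau$ on each member. We also choose points $z^k_\alpha\in U^k_\alpha$ and velocities
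$$v^k_\alpha\in F\big(s_k,y_{z^k_\alpha}(s_k)\big)\quad\mbox{with}\quad|v^k_\alpha|\le M+kc\tau\le M+1.$$
For $k=0$ use (A) to get such a cover by sets of diameter at most $\eta$, and put $v^0_\alpha:=w(z^0_\alpha)$.

Suppose that level $k$ is given. Take a continuous partition of unity $\theta^k_\alpha$ whose closed supports satisfy $\supp\theta^k_\alpha\subset U^k_\alpha$. On $[s_k,s_{k+1}]$ let $y_z$ move with velocity $v^k_\alpha$ during the time $\tau\theta^k_\alpha(z)$, taking the indices in increasing order. This extension is continuous in $z$. For $z\in U^k_\alpha$ and $t\in[s_k,s_{k+1}]$ we have
\begin{equation}\label{step}
\dist\big(v^k_\alpha;F(t,y_z(t))\big)\le L\big(\tau+\tau+(M+1)\tau\big)=c\tau.
\end{equation}
The open sets
$$V_\alpha:=U^k_\alpha\setminus\bigcup_{\gamma>\alpha}\supp\theta^k_\gamma$$
cover $Z$, because $z\in V_\alpha$ for the largest $\alpha$ with $z\in\supp\theta^k_\alpha$. By (A) there is a cover $\{U^{k+1}_\beta\}$ that refines $\{V_\alpha\}$ and has the required multiplicity and oscillation. Assign to each $\beta$ a {\em parent} $\pi(\beta)$ with $U^{k+1}_\beta\subset V_{\pi(\beta)}$, and order the new indices so that $\pi$ is nondecreasing. Pick any points $z^{k+1}_\beta\in U^{k+1}_\beta$. By \eqref{step} the new velocities can be chosen with
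\begin{equation}\label{parent}
\big|v^{k+1}_\beta-v^k_{\pi(\beta)}\big|\le c\tau.
\end{equation}
This completes the construction. Assertion (i) follows from \eqref{step}, and (ii) follows from \eqref{parent} by tracing parents back to level $0$.

To prove (iii), fix $z$ and put
$$A_k:=\{\alpha\mid z\in U^k_\alpha\},\qquad S_k:=\{\alpha\mid\theta^k_\alpha(z)>0\}\subset A_k.$$
The definition of $V_\alpha$ gives
\begin{equation}\label{mono}
\pi(\beta)\in A_k\quad\mbox{and}\quad\pi(\beta)\ge\max S_k\quad\mbox{for all }\ \beta\in A_{k+1}.
\end{equation}
Let $\ell_k$ be the length of the polygon in $\R^n$ whose successive vertices are the velocities indexed by $S_0,\ldots,S_{k-1},A_k$, each set being listed in increasing order. Then $\ell_0\le2dM$. In the polygon of level $k+1$ replace the vertices indexed by $A_{k+1}$ with their parents. There are at most $d+1$ of them, so by \eqref{parent} the length changes by at most $2(d+1)c\tau$. By \eqref{mono}, the list $S_k,\pi(A_{k+1})$ is a nondecreasing sequence in $A_k$. Hence the modified polygon has length at most $\ell_k$, and
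$$\ell_{k+1}\le\ell_k+2(d+1)c\tau.$$
The variation of $\dot y_z$ is thus at most $\ell_{m-1}\le2dM+2(d+1)ch$, which proves (iii).
\end{proof}

\section{From Normality to a Boundary Inequality}\label{dual}

Fix a feasible trajectory $\ox$, write $\ov:=\dot\ox$, and consider only those $t$ for which $\ov(t)\in F(t,\ox(t))$. Given $0<\nu\le1/4$, we always put
$$\ve:=\nu^3/(8L).$$
For $\mu\in\{\nu,2\nu\}$, $|\xi|\le\ve$, and $|p|\le1$ define the {\em penalized Hamiltonian}
$$H_\mu(t,\xi,p):=\max\big\{\la p,v-\ov(t)\ra-\mu|v-\ov(t)|^2\;\big|\;v\in F(t,\ox(t)+\xi)\big\}.$$
Completing the square gives
\begin{equation}\label{sq}
H_\mu=\frac{|p|^2}{4\mu}-\mu d_\mu^2,\qquad
d_\mu:=\dist\Big(\ov(t)+\frac p{2\mu};F(t,\ox(t)+\xi)\Big)\le\frac1{2\mu}+L\ve\le\frac1\mu.
\end{equation}
So $H_\mu$ is bounded, continuous in $p$, and $2L$-Lipschitzian in $\xi$. Since $H_\mu(t,0,p)\ge0$, we also have $H_\mu\ge-2L\ve$.

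Let $Q_\nu(t,p)$ be the set of all $q$ such that $(q,p')\in N_{\Gamma(t)}(x,v)$ for some $(x,v)\in\Gamma(t)$ and $p'$ with
$$|x-\ox(t)|\le\nu,\qquad|v-\ov(t)|\le\nu,\qquad|p'-p|\le\nu.$$
By \eqref{qp} this is a compact, possibly empty, subset of $2L\B$. With $\sup\emptyset=-\infty$, put
$$\sigma_\nu(t,\xi,p):=\max\Big\{-2L\ve,\ \sup_{q\in Q_\nu(t,p)}\la q,\xi\ra\Big\}.$$
Then $|\sigma_\nu|\le2L\ve$ and $\sigma_\nu(t,0,p)\le0$. This function is convex in $\xi$. It is upper semicontinuous in $p$ because $N_{\Gamma(t)}$ has closed graph, and it is measurable in $t$ by the measurability of normal cone mappings \cite[Chapter~14]{rw}.

\begin{Lemma}[\bf concave minorant of the Hamiltonian]\label{minor}
For $|\xi|\le\ve$ and $|p|\le1$ we have
$$H_\nu(t,\xi,p)\ge\big(H_\nu(t,0,p)-4L\ve\big)^+-\sigma_\nu(t,\xi,p).$$
\end{Lemma}

\begin{proof} We omit $t$ and $p$ from the notation. If $H_\nu(0)\ge4L\ve$, the claim follows from $H_\nu(\xi)\ge H_\nu(0)-2L\ve$ and $\sigma_\nu\ge-2L\ve$.

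Let $H_\nu(0)<4L\ve$. Take a point $\xi'$ with $|\xi'|<\ve$ at which $H_{2\nu}$ is differentiable, and let $v$ realize the maximum in $H_{2\nu}(\xi')$. Then
$$\nu|v-\ov|^2\le H_\nu(\xi')-H_{2\nu}(\xi')\le8L\ve=\nu^3,$$
and so $|v-\ov|\le\nu$. The function
$$(x,u)\mapsto\la p,u-\ov\ra-2\nu|u-\ov|^2-H_{2\nu}(x-\ox)$$
has a local maximum over $\Gamma(t)$ at $(\ox+\xi',v)$. Its gradient $\big(-\nabla H_{2\nu}(\xi'),\,p-4\nu(v-\ov)\big)$ is therefore a regular normal there. Since $4\nu^2\le\nu$, we get $-\nabla H_{2\nu}(\xi')\in Q_\nu$. Now (C) yields
$H_\nu(\xi)\ge H_{2\nu}(\xi)\ge H_{2\nu}(0)-\sigma_\nu(\xi)\ge-\sigma_\nu(\xi)$.
\end{proof}

Consider the grid $t_i=ih$ with $h=T/N$ and $I_i:=[t_i,t_{i+1}]$. Put $\Omega_0:=\Omega-(\ox(0),\ox(T))$ and introduce the compact convex sets
$$\begin{aligned}
P&:=\big\{p=(p_0,\ldots,p_{N-1})\;\big|\;|p_i|\le1\big\},\\
E&:=\big\{\xi=(\xi_0,\ldots,\xi_N)\;\big|\;|\xi_i|\le\ve,\ (\xi_0,\xi_N)\in\Omega_0\big\}.
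\end{aligned}$$
Under an integral sign, $p$ and $\xi$ stand for the step functions equal to $p_i$ and $\xi_i$ on $I_i$. Let
\begin{equation}\label{b}
b(\xi,p):=\sum_{i=0}^{N-1}\la p_i,\xi_i-\xi_{i+1}\ra=\la p_0,\xi_0\ra-\la p_{N-1},\xi_N\ra+\sum_{i=1}^{N-1}\la p_i-p_{i-1},\xi_i\ra.
\end{equation}

\begin{Theorem}[\bf boundary inequality]\label{bdry}
If $\ox$ is normal, there is $\nu_0\in(0,1/4]$ such that for all $\nu,h\le\nu_0$ one can find a continuous mapping $p\mapsto\xi(p)$ from $P$ to $E$ for which the function
$$\Psi(p):=b(\xi(p),p)+\int_0^TH_\nu(t,\xi(p),p)\,dt$$
satisfies $\Psi>\nu\ve$ on $\partial P$ and $\Psi\ge-(1+4LT)\ve$ on $P$.
\end{Theorem}

\begin{proof} Define
$$\begin{aligned}
W(p)&:=\min\Big\{\ve,\ \int_0^T\big(H_\nu(t,0,p)-4L\ve\big)^+dt\Big\},\\
\Lambda(\xi,p)&:=b(\xi,p)+W(p)-\int_0^T\sigma_\nu(t,\xi,p)\,dt.
\end{aligned}$$
We claim that, when $\nu$ and $h$ are small, each $p\in\partial P$ admits $\xi\in E$ with $\Lambda(\xi,p)>\nu\ve$. Otherwise there are $\nu_k,h_k\to0$ and $p^k$ with $\max_i|p^k_i|=1$ such that the corresponding objects satisfy
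\begin{equation}\label{contra}
\Lambda_k(\xi,p^k)\le\nu_k\ve_k\quad\mbox{for all }\ \xi\in E_k.
\end{equation}
We test this inequality in three ways.

{\em Step 1: compactness.} Write $\Delta_i:=p^k_i-p^k_{i-1}$. Take $\xi_i:=\ve_k\Delta_i/|\Delta_i|$ at the interior nodes where $|\Delta_i|>2Lh_k$, and $\xi_i:=0$ at all other nodes. Then \eqref{b}, \eqref{contra}, and the bounds on $\sigma_\nu$ give $\sum_i(|\Delta_i|-2Lh_k)^+\le\nu_k$. Consequently,
$$|p^k(t)-p^k(s)|\le2L\big(|t-s|+h_k\big)+\nu_k.$$
A subsequence of $p^k$ converges uniformly to a Lipschitzian arc $p$ with $\max_t|p(t)|=1$.

{\em Step 2: the Weierstrass condition.} Taking $\xi=0$ gives $W_k(p^k)\le\nu_k\ve_k<\ve_k$. It follows that $\int_0^TH_{\nu_k}(t,0,p^k)\,dt\to0$. The integrands are nonnegative, so by Fatou's lemma their lower limit vanishes a.e. This lower limit is at least $\la p(t),v-\ov(t)\ra$ for every $v\in F(t,\ox(t))$, which proves \eqref{W}.

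{\em Step 3: the adjoint and transversality inclusions.} Put
$$Q(t):=\big\{q\;\big|\;(q,p(t))\in N_{\Gamma(t)}(\ox(t),\ov(t))\big\},\qquad s(t,u):=\max\Big\{-2L,\ \sup_{q\in Q(t)}\la q,u\ra\Big\}.$$
Let $u\colon[0,T]\to\B$ be Lipschitzian with endpoints $(u_0,u_T)\in\Omega_0$. Then $\xi^k_i:=\ve_ku(t_i)$ defines an element of $E_k$, and $b(\xi^k,p^k)=-\ve_k\int_0^T\la p^k,\dot u\ra\,dt$. Since $N_{\Gamma(t)}$ has closed graph,
$$\limsup_{k\to\infty}\ve_k^{-1}\sigma_{\nu_k}\big(t,\xi^k(t),p^k(t)\big)\le s(t,u(t))\quad\mbox{a.e.}$$
Divide \eqref{contra} by $\ve_k$, drop the term $W_k\ge0$, apply Fatou's lemma, and integrate by parts. The result is
\begin{equation}\label{test}
\la p(0),u_0\ra-\la p(T),u_T\ra+\int_0^T\la\dot p,u\ra\,dt\le\int_0^Ts(t,u(t))\,dt.
\end{equation}
By bounded a.e.\ approximation, \eqref{test} holds for every measurable $u\colon[0,T]\to\B$ and, independently, every $(u_0,u_T)\in\Omega_0\cap(\B\times\B)$.

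With $u=0$ and $u_0=u_T=0$ we see that $Q(t)\ne\emptyset$ a.e. Thus $s(t,\cdot)$ agrees on $\B$ with the support function of the compact set $Q(t)\subset L\B$. With $u=0$ and arbitrary endpoints we get \eqref{T} for $\lambda=0$. With zero endpoints, and $u$ constant on an arbitrary measurable set and zero elsewhere, we get $\dot p(t)\in\co Q(t)$ a.e., which is \eqref{EL}. This contradicts normality and proves the claim.

{\em Step 4: a continuous choice.} The function $\Lambda$ is concave in $\xi$ and lower semicontinuous in $p$. The claim and a partition of unity therefore give a continuous mapping $\xi\colon\partial P\to E$ with $\Lambda(\xi(p),p)>\nu\ve$. Lemma~\ref{minor} yields $\Psi>\nu\ve$ on $\partial P$. The bounds $W\le\ve$ and $\sigma_\nu\ge-2L\ve$ show that $b(\xi(p),p)\ge-(1+2LT)\ve$ on $\partial P$. Extend $\xi$ to $P$ by $\xi(\theta p):=\theta\xi(p)$ for $0\le\theta\le1$. The last inequality persists on $P$ by bilinearity, and it remains to use $H_\nu\ge-2L\ve$.
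\end{proof}

\section{Derivation of Controllability and Necessary Conditions}\label{der}

\begin{proof}[Proof of Theorem~\ref{ctrl}] Fix $\nu\le\nu_0$ with $(2+T)\nu\le\delta$, and put $r:=\nu\ve/2$. We first choose the mesh $h\le\nu_0$ and then let the accuracy $\eta\le h$ tend to zero.

{\em Step 1: shooting on one interval.} Let $m_i$ be the mean of $\ov$ over $I_i$, and let $\tilde v_i$ be a point of $F(t_i,\ox(t_i))$ nearest to $m_i$. With $\omega_h:=\max_i\big(h+\int_{I_i}|\ov|\,dt\big)$ we have
$$|\tilde v_i-m_i|\le|\ov(t)-m_i|+L\omega_h\quad\mbox{a.e. on }\ I_i.$$
As $h\to0$, we have $\omega_h\to0$, and the step function of means tends to $\ov$ in $L^1$. Hence the step function $\tilde v$ tends to $\ov$ in $L^1$, and $\max_ih|\tilde v_i|\to0$.

For $z=(\xi,p)\in Z:=\ve\B\times\B\subset\R^{2n}$ put $a(z):=\ox(t_i)+\xi$. Let $w(z)$ be a point of $F(t_i,a(z))$ nearest to $\tilde v_i+p/(2\nu)$. The distance between these two points is at most $1/\nu$, so $|w|\le M_i:=|\tilde v_i|+2/\nu$. The numbers $c_i:=L(M_i+3)$ satisfy $\max_ic_ih\to0$. For small $h$, Theorem~\ref{family} thus provides a family $y^i_z$ on each $I_i$ with accuracy $\eta$. Define
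$$\rho(t):=c_ih+h/\nu+2L\omega_h+|\tilde v_i-\ov(t)|,\quad t\in I_i,$$
and fix $h$ so small that $4\int_0^T\rho\,dt\le\nu\ve/2$. This choice does not depend on $\eta$.

Put $\varrho:=|\dot y^i_z(t)-\tilde v_i-p/(2\nu)|$. By Theorem~\ref{family}(ii), for some $(\xi',p')\in Z$ within $\eta$ of $z$,
$$\varrho\le c_ih+\frac\eta{2\nu}+\dist\Big(\tilde v_i+\frac{p'}{2\nu};F(t_i,\ox(t_i)+\xi')\Big).$$
This gives both $\varrho\le2/\nu$ and $\varrho\le d_\nu+\rho(t)$, with $d_\nu\le1/\nu$ from \eqref{sq}. Therefore $\nu\varrho^2\le\nu d_\nu^2+3\rho(t)$. Expanding $\varrho^2$ and using \eqref{sq}, we obtain
\begin{equation}\label{gain}
\la p,\dot y^i_z(t)-\ov(t)\ra\ge H_\nu(t,\xi,p)+\nu|\dot y^i_z(t)-\tilde v_i|^2-4\rho(t)\quad\mbox{a.e. on }\ I_i.
\end{equation}

{\em Step 2: matching the pieces.} For $p\in P$ take $\xi=\xi(p)$ from Theorem~\ref{bdry}. Let $y$ be the possibly discontinuous curve equal to $y^i_{(\xi_i,p_i)}$ on $I_i$. Its defects
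$$D_i(p):=y^i_{(\xi_i,p_i)}(t_{i+1})-\ox(t_{i+1})-\xi_{i+1}=\xi_i-\xi_{i+1}+\int_{I_i}(\dot y-\ov)\,dt$$
are continuous in $p$. It follows from \eqref{gain} that
\begin{equation}\label{angle}
\la p,D(p)\ra\ge\Psi(p)+\nu\int_0^T|\dot y-\tilde v|^2dt-\frac{\nu\ve}2.
\end{equation}
For $|\zeta|\le r$, the mapping $D(p)-(0,\ldots,0,\zeta)$ thus has positive scalar product with $p$ on $\partial P$. By (B) it vanishes at some $p\in P$. The corresponding curve $y$ is continuous and satisfies $(y(0),y(T)-\zeta)\in\Omega$. At this point $\la p,D(p)\ra\le\nu\ve/2$, so \eqref{angle} gives
$$\nu\int_0^T|\dot y-\tilde v|^2dt\le(2+4LT)\ve\le(1+T)\nu^3.$$
Consequently $\|y-\ox\|_{ac}\le\ve+(1+T)\nu+\int_0^T\rho\,dt\le(2+T)\nu\le\delta$.

{\em Step 3: passage to the limit.} Let $\eta\to0$ with $\nu$ and $h$ fixed. By Theorem~\ref{family}(ii) and (iii), the velocities of the arcs found in Step~2 are uniformly bounded and have uniformly bounded variation. By Helly's theorem, a subsequence of these arcs converges in $\|\cdot\|_{ac}$, with a.e.\ convergence of the velocities, to some $x\in\Xb$. Theorem~\ref{family}(i) shows that $x$ is a trajectory. The endpoint condition and the estimate of the norm pass to the limit.
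\end{proof}

\begin{proof}[Proof of Theorem~\ref{nec}] If the local minimizer $\ox$ is not normal, the conclusion holds with $\lambda=0$. Suppose that it is normal.

We show that all feasible trajectories near $\ox$ in $AC$ are normal too. Otherwise there are feasible trajectories $x_k\to\ox$ with arcs $p_k$ satisfying \eqref{EL}--\eqref{T} along $x_k$ for $\lambda=0$, and $\max_t|p_k(t)|=1$. By \eqref{qp} we have $|\dot p_k|\le L$. Along a subsequence, $p_k\to p\ne0$ uniformly, $\dot p_k\to\dot p$ weakly in $L^1$, and $\dot x_k\to\dot\ox$ a.e. Conditions \eqref{W} and \eqref{T} pass to the limit directly. For a.e.\ $t$, the bound \eqref{qp} and the closed graph of $N_{\Gamma(t)}$ imply that the distance from $\dot p_k(t)$ to the compact convex set in \eqref{EL} tends to zero. Mazur's lemma then gives \eqref{EL} for $p$, contradicting the normality of $\ox$.

By Theorem~\ref{ctrl} with $\zeta=0$, every feasible trajectory near $\ox$ is a limit of feasible trajectories from $\Xb\subset\X$. Since $\ph$ is continuous, $\ox$ is a local minimizer over $AC$. Theorem~\ref{known} completes the proof.
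\end{proof}

\section{Counterexample for Piecewise Smooth Arcs}\label{counter}

Each corner of a trajectory supplies one free parameter, its time, so one expects several corners to sweep out an open set. We prevent this by inserting, between possible corners, small perturbations that collect the curves already swept out into a small neighborhood of a finite set. Three additional velocity coordinates serve as labels that tell a continuous velocity which way to go.

The state space is $\R^6\times\R^3$, and the mappings we construct depend only on $t$ and on the first component $y\in\R^6$. A {\em motion} of such a mapping $G$ is a piecewise ${\cal C}^1$ arc $y$ together with a piecewise continuous $u$ such that $(\dot y(t),u(t))\in G(t,y(t))$ a.e. Integrating $u$ identifies motions with piecewise smooth trajectories. We call $(\dot y,u)$ the {\em velocity} of the motion and say that the motion is {\em unbroken} where its velocity is continuous.

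\begin{Definition}[\bf tame mappings]{\rm Let $J$ be a compact interval. A mapping $G\colon J\times\R^6\tto\R^6\times\R^3$ is {\em $\ell$-tame} if $J$ has a finite partition such that, on each closed piece:

(a) $G(t,y)$ is the set of values of finitely many bounded {\em branches} $(v_\alpha(t),u_\alpha(t,y))$, each $\ell$-Lipschitzian with respect to $|t-t'|+|y-y'|$;

(b) on every compact subinterval of the interior of the piece, the distances between distinct branches have a positive lower bound independent of $y$.}
\end{Definition}

Such a mapping is $\ell$-Lipschitzian in the Hausdorff metric. By (b), an unbroken motion follows a single branch on each piece. Since $v_\alpha$ does not depend on $y$, we get the following property for every interval $[s,s']\subset J$.
\begin{itemize}
\item[{\bf(D)}] The increments $y(s')-y(s)$ of all unbroken motions lie in one finite set. The increments of all motions whose velocity has at most one jump lie in one finite union of compact Lipschitzian curves, parametrized by the time of the jump.
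\end{itemize}
A {\em $\delta$-insertion} on $J$ is a $\delta$-tame mapping with values in $\delta\B$ that equals $\{0\}$ at both ends of $J$.

\begin{Lemma}[\bf shears modulo a lattice]\label{shear}
Given a nondegenerate interval $J$ and $\delta>0$, the following holds for all small $\mu>0$. Let $e\in\R^6$ be a unit vector, let $\psi\colon\R^6\to\R$ be bounded, Lipschitzian, and constant in the direction $e$, and let $\theta>0$. Then there is a $\delta$-insertion on $J$ such that every unbroken motion starting at a point $y$ ends at a point $y+se$ with
$$|s|\le\mu\quad\mbox{and}\quad\dist\big(s-\psi(y);\mu\Z\big)\le\theta.$$
\end{Lemma}

The point of the lemma is that $\mu$ does not depend on $\psi$ or $\theta$.

\begin{proof} Let $t_*$ be the midpoint of $J$. Take a Lipschitzian function $\beta\ge0$ that vanishes exactly at $t_*$ and at the ends of $J$, and has integral $1$ over each half of $J$. We require $\mu(\max\beta+{\rm Lip}\,\beta)\le\delta/2$. Let $\gamma$ be the tent function equal to $1$ at $t_*$ and to $0$ at the ends.

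Choose an integer $m\ge\mu/\theta$ and put $\chi:=m\psi/\mu$. Consider the pairs of integers $\alpha=(i,l)$ with $0\le i<m$ and $|l|\le m+\sup|\chi|+1$, and assign distinct real numbers $c_\alpha$ to them. With $\med$ denoting the middle one of three numbers, put
$$a_\alpha(y):=\med\big(i+\chi(y),\,l,\,i+1+\chi(y)\big),\qquad b_\alpha(y):=\med\big(i,\,l+\chi(y),\,i+1\big).$$
Let $\Theta(s):=(\cos(2\pi s/m),\sin(2\pi s/m))$. For $\kappa>0$ define branches in $\R^6\times\R^2\times\R$ by
$$\begin{array}{ll}
\big(-\beta(t)\,\tfrac{i\mu}m\,e,\ \ \kappa\gamma(t)\Theta(a_\alpha(y)),\ \ \kappa\beta(t)c_\alpha\big)&\mbox{for }\ t\le t_*,\\[1ex]
\big(\phantom{-}\ \beta(t)\,\tfrac{i\mu}m\,e,\ \ \kappa\gamma(t)\Theta(b_\alpha(y)),\ \ \kappa\beta(t)c_\alpha\big)&\mbox{for }\ t\ge t_*.
\end{array}$$
Put $\Sigma:=\Z\cup(\chi(y)+\Z)$. The numbers $a_\alpha(y)$ fill $\Sigma\cap[\chi(y),\chi(y)+m]$, and the numbers $b_\alpha(y)$ fill $\Sigma\cap[0,m]$. These two sets agree modulo $m$, so both formulas define the same set at $t=t_*$. The last coordinate ensures (b). For small $\kappa$ we therefore have a $\delta$-insertion.

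An unbroken motion follows a branch $\alpha=(i,l)$ on the first half and a branch $\alpha'=(j,l')$ on the second. Its displacement is $se$ with $s=(j-i)\mu/m$, and $\chi$ stays constant along it. Continuity of the velocity at $t_*$ forces $a_\alpha\equiv b_{\alpha'}$ modulo $m$. Since $a_\alpha\in[i+\chi,i+\chi+1]$ and $b_{\alpha'}\in[j,j+1]$, we get $\dist(j-i-\chi;m\Z)\le1$. Multiplying by $\mu/m$ ends the proof.
\end{proof}

\begin{Lemma}[\bf collapsing curves]\label{collapse}
Let $K\subset\R^6$ be a finite union of compact Lipschitzian curves, let $J$ be a nondegenerate interval, and let $\delta>0$. There is a finite set $S\subset\R^6$ with the following property. For every $r>0$ there are $r'>0$ and a $\delta$-insertion on $J$ whose unbroken motions starting in $K+r'\B$ end in $S+r\B$.
\end{Lemma}

\begin{proof} The cone $C:=\R(K-K)$ is a countable union of Lipschitzian images of three-dimensional cubes. Its sum with a subspace of dimension at most two is thus a null set in $\R^6$. Choose successively
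$$f_1\notin C,\qquad f_2\notin C+\R f_1,\qquad f_3\notin C+\R f_1+\R f_2.$$
These vectors span a three-dimensional subspace $V$ that meets $K-K$ only at $0$. In orthonormal coordinates $y=(y',y'')\in V^\perp\times V\cong\R^3\times\R^3$, the set $K$ is then the graph of a continuous function $y''=g(y')$ over a compact set.

Divide $J$ into six equal intervals, and fix $\mu$ suitable for them in Lemma~\ref{shear}. In the chosen coordinates put
$$S:=\mu\Z^6\cap\big(K+(2+6\mu)\B\big).$$
We may assume that $r\le1$. Choose a positive integer $q$ with $|y'|/q\le r/2$ on $K+\B$, and then $\theta>0$ with $(3q+5)\theta\le r/2$. Approximating $g$, find a Lipschitzian mapping $\tilde g\colon\R^3\to\R^3$ and $r'\in(0,1]$ such that $|y''-\tilde g(y')|\le\theta$ on $K+r'\B$.

We apply Lemma~\ref{shear} six times with accuracy $\theta$. The motions in question stay in a bounded set, so the functions $\psi$ below can be truncated without affecting them. On the first three intervals shear along the coordinate directions of $y''$, taking for $\psi$ the components of $y'/q-\tilde g(y')$. A starting point $(y',y'')\in K+r'\B$ is moved to $(y',z'')$ with
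$$z''\in y'/q+\mu\Z^3+3\theta\B.$$
On the last three intervals shear along the coordinate directions of $y'$, taking for $\psi$ the components of $-qy''$. We arrive at $(z',z'')$ with
$$z'\in y'-qz''+\mu\Z^3+2\theta\B\subset\mu\Z^3+(3q+2)\theta\B,$$
because $q$ is an integer. Thus $(z',z'')$ lies within $r$ of a point of $\mu\Z^6$. The total displacement is at most $6\mu$, so that point belongs to $S$.
\end{proof}

A {\em pattern} $\I$ is a finite sequence of disjoint closed intervals $I_1<\cdots<I_N$ in $(0,1)$ with rational ends, where $N\ge1$. For a mapping $F$ on $[0,1]\times\R^6$, let $R(F,\I)$ be the set of endpoints $y(1)$ of the motions with $y(0)=0$ whose velocity has at most one jump in each $I_j$ and no other jumps. There are countably many patterns, and every motion fits one of them.

\begin{Lemma}[\bf collapsing one pattern]\label{pattern}
Let $F$ be $\ell$-tame on $[0,1]$ with values in $2\B$, let $\I$ be a pattern, and let $\delta>0$. There is a finite set $S$ such that, for every $r>0$, some $(\ell+3\delta)$-tame mapping $F'$ within uniform Hausdorff distance $\delta$ of $F$ satisfies $R(F',\I)\subset S+r\B$.
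\end{Lemma}

\begin{proof} Choose nondegenerate intervals $J_j=[s_j,s'_j]$ with $I_1<J_1<I_2<\cdots<I_N<J_N$, each in the interior of a piece of the partition for $F$. Decreasing $\delta$, we may assume that the branches of $F$ are at least $3\delta$ apart on every $J_j$. Given $\delta$-insertions $G_j$ on $J_j$, put
$$F'(t,y):=\bigcup_\alpha\Big[\big(v_\alpha(t),u_\alpha(t,y)\big)+G_j\Big(t,\,y-\int_{s_j}^tv_\alpha\,ds\Big)\Big]\quad\mbox{for }\ t\in J_j,$$
and $F':=F$ at all other times. This mapping is $(\ell+3\delta)$-tame and lies within $\delta$ of $F$. The sets in the union are at least $\delta$ apart. Hence an unbroken motion of $F'$ on $J_j$ uses a single $\alpha$, and $y(t)-\int_{s_j}^tv_\alpha\,ds$ is the arc of an unbroken motion of $G_j$. Let $A_j$ be the finite set of vectors $\int_{J_j}v_\alpha\,ds$.

We first choose finite sets, moving forward in time. By (D), the motions of $F$ from the origin with at most one jump on $[0,s_1]$ end in a finite union of curves $K_1$. Given $K_j$, let $S_j$ be the finite set from Lemma~\ref{collapse} for $K_j$, $J_j$, and $\delta$. For $j<N$ let $K_{j+1}$ be the sum of $S_j+A_j$ and the finite union of curves given by (D) for $F$ on $[s'_j,s_{j+1}]$. Finally, let $S$ be the sum of $S_N+A_N$ and the finite set given by (D) on $[s'_N,1]$. None of these sets depends on $r$ or on the insertions.

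We now choose the insertions, moving backward in time. Put $r_N:=r$. Given $r_j$, Lemma~\ref{collapse} supplies $r_{j-1}>0$ and an insertion $G_j$ that carries $K_j+r_{j-1}\B$ into $S_j+r_j\B$. By induction on $j$, every motion of $F'$ from the origin with pattern $\I$ satisfies
$$y(s_j)\in K_j+r_{j-1}\B\quad\mbox{and}\quad y(s'_j)\in S_j+A_j+r_j\B.$$
Therefore $y(1)\in S+r\B$.
\end{proof}

\begin{Lemma}[\bf stability]\label{stab}
Let $F$ be tame, and let $U\supset R(F,\I)$ be open. There is $\eta>0$ such that $R(F',\I)\subset U$ for every mapping $F'$ with $F'(t,y)\subset F(t,y)+\eta\B$ for all $(t,y)$.
\end{Lemma}

\begin{proof} Otherwise there are arcs $y_k$ with $y_k(0)=0$ and $y_k(1)\notin U$ whose velocities $f_k=(\dot y_k,u_k)$ fit the pattern and satisfy $\dist(f_k(t);F(t,y_k(t)))\le1/k$. Take points $\tau^k_j\in I_j$ that include all the jumps of $f_k$. We may assume that these points converge and that $y_k\to y$ uniformly.

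The restrictions of $f_k$ to the intervals cut out by the points $\tau^k_j$ are equicontinuous. If not, along a subsequence there would be subintervals of these intervals, shrinking to a point $t$, whose images under $f_k$ have diameters bounded away from zero. These images are connected and lie in arbitrarily small neighborhoods of the finite set $F(t,y(t))$, which is impossible.

The Arzel\`a--Ascoli theorem now produces a limiting motion of $F$ with pattern $\I$ and $y(1)\notin U$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fail}] Put $\delta_0:=\delta/5$. List the patterns as $\I_1,\I_2,\ldots$, with each one repeated infinitely often. Start from the $0$-tame mapping $F_0\equiv\{0,\pm e_1,\ldots,\pm e_9\}$. At stage $k$ apply Lemma~\ref{pattern} to $F_{k-1}$ and $\I_k$ with the tolerance
$$\delta_k:=2^{-k}\min\{\delta_0/3,\eta_1,\ldots,\eta_{k-1}\}.$$
The radius in that lemma is chosen after the finite set. We thus obtain $F_k$ and a set $U_k\supset R(F_k,\I_k)$ that is a union of $n_k\ge1$ open balls of radius $r_k$, where
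\begin{equation}\label{small}
n_kr_k^{1/k}\le1/k.
\end{equation}
Let $\eta_k$ be given by Lemma~\ref{stab} for $F_k$, $\I_k$, and $U_k$.

All the mappings $F_k$ are $\delta_0$-tame and lie within $\delta_0$ of $F_0$. They converge uniformly to a compact-valued $\delta_0$-Lipschitzian mapping $F_\infty$. Since $\sum_{j>k}\delta_j\le\eta_k$, we have $R(F_\infty,\I_k)\subset U_k$ for every $k$. By \eqref{small}, each set $R(F_\infty,\I)$ has Hausdorff dimension zero. So does the union of these sets over all patterns.

Next we make the zero arc a trajectory. Regard $F_\infty$ as a mapping on $[0,1]\times\R^9$. Following Filippov \cite{f}, consider Euler polygons from the origin with initial velocity in $F_\infty(0,0)\cap\delta_0\B$, choosing each new velocity nearest to the preceding one. Successive velocities differ by at most $3\delta_0$ times the step. In the limit we get a trajectory $\hat x$ whose velocity is $3\delta_0$-Lipschitzian and bounded by $4\delta_0$. Put
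$$F(t,x):=F_\infty\big(t,x+\hat x(t)\big)-\dot{\hat x}(t).$$
This mapping is $\delta$-Lipschitzian, lies within $\delta$ of $F_0$, and has the trajectory $\ox\equiv0$. Adding $\hat x$ preserves $\Xp$, so the first assertion of (i) holds with $R$ a translate of the above union.

For all $t$ and all $p\in\R^9$ we have
$$\max\big\{\la p,v\ra\;\big|\;v\in F(t,0)\big\}\ge\max_i|p_i|-\delta|p|\ge(1/3-\delta)|p|.$$
Hence \eqref{W} along $\ox$ forces $p\equiv0$. In particular, $\ox$ is normal for $\Omega=\{(0,0)\}$, and Theorem~\ref{ctrl} gives the second assertion of (i).

The radial projection of $R\setminus\{0\}$ to the unit sphere has dimension zero. So there is a unit vector $a'\in\R^6$ with $R\cap\R a'\subset\{0\}$. Put $a:=(a',0)$. Every feasible trajectory $x\in\Xp$ of the problem in (ii) has $x(1)=0$, and thus $\ox$ is a global minimizer. If \eqref{W} and \eqref{T} hold, then $p\equiv0$ and $0\in\lambda a+a^\perp$. This gives $\lambda=0$ and completes the proof.
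\end{proof}

\section{Conclusions}\label{concl}

For nonconvex Lipschitzian differential inclusions with convex endpoint constraints, the extended Euler--Lagrange, Weierstrass, and transversality conditions require neither completeness of the space of arcs nor a constraint qualification. It is enough that the space contain the arcs with velocity of bounded variation. Finitely many corners are not enough: in the piecewise smooth class both the maximum principle and the associated controllability criterion fail, even for arbitrarily small Lipschitzian perturbations of a constant finite velocity set.

Two questions are left open. The first is whether Theorem~\ref{nec} holds for an arbitrary closed endpoint set, as Theorem~\ref{known} does. Our proof uses the convexity of $\Omega$ in Theorem~\ref{bdry}, and Bressan's example \cite{b} suggests that a topological argument alone will not remove it. The second is the smallest dimension in which the maximum principle fails for piecewise smooth arcs; we have not tried to lower the value nine.

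\end{document}
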